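# Deterministic Automata for the (F,G)-fragment of LTL over a Fixed Alphabet: Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known translations of the (**F**,**G**)-fragment of linear temporal logic into deterministic $\omega$-automata have doubly exponential size bounds. This is unavoidable if the number of atomic propositions is unrestricted. We determine the cost when the alphabet is fixed. Over $k$ letters, we translate every formula of nesting depth $d$ directly into a deterministic parity automaton with $2k$ priorities and at most $k\,(2k(d+2))^{\binom{d+k-2}{k-2}}$ states. We prove matching lower bounds, valid also for Rabin and Muller acceptance. For fixed $k\ge3$, the worst-case number of states is $n^{(1+o(1))\binom{n}{k-2}}$ for formulae of depth $n$ or with $n$ temporal subformulae, and $2^{\Theta(n^{k-2}\log n)}$ for formulae of length $n$. Over a fixed alphabet, a singly exponential state bound persists when next and until are added with bounded nesting.

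## 1 Introduction

Games and Markov decision processes with objectives in linear temporal logic (LTL) are usually solved on a product of the model with a deterministic $\omega$-automaton. The size of this automaton dominates the cost, so one would like to know which features of a formula make it large.

The classical translation determinizes a Büchi automaton [Saf88, Pit06]. Křetínský and Esparza [KE12] gave a direct construction for the fragment with the operators **F** and **G**. For a formula of length $n$, it yields a generalized Rabin automaton with $2^{\mathcal O(2^n)}$ states, and a Rabin automaton with $2^{\mathcal O(2^n\log n)}$ states and $\mathcal O(2^n)$ pairs. Direct constructions have since reached larger fragments [BBKS13] and the whole of LTL [EK14], with doubly exponential Rabin and parity automata [EKRS17, EKS18, SE20]. Two exponentials are necessary for the whole of LTL, even over a fixed alphabet [KV05, KR10]. They are also necessary for the (**F**,**G**)-fragment [AT04], whose games are 2EXPTIME-complete [ATM03].

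The lower bounds for the fragment, however, let the number of atomic propositions grow with the formula. What does the translation cost when the alphabet is fixed, or grows slowly? Let $k$ be the number of letters, so that $k=2^{|Ap|}$ if all valuations of the propositions may occur. For a formula of nesting depth $d$ we construct a deterministic parity automaton with at most

$$S(k,d):=k\,\bigl(2k(d+2)\bigr)^{\binom{d+k-2}{k-2}}$$

states. It is also a Rabin automaton with $k$ pairs. For fixed $k$, this removes one exponential from the bounds above and makes the number of pairs constant.

We then show that the construction is asymptotically optimal for every fixed $k\ge 3$. In terms of depth, or of the number of temporal subformulae, our lower bound matches even the leading constant of the exponent. In terms of length, it matches the exponent up to a constant factor. For instance, over two propositions the worst case for $n$ temporal subformulae is $n^{(1/2+o(1))n^2}$ states. We also let the alphabet grow. For $3\le k\le n$ and $n$ temporal subformulae, the worst case is $2^{2^{\Theta(k\log(2n/k))}}$, so the full doubly exponential blow-up sets in at about $\log n$ propositions. For unrestricted alphabets we claim no improvement. Finally, over a fixed alphabet we extend the singly exponential state bound to formulae in which **X** and **U** are nested to a bounded depth.

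The closest earlier work concerns finite words. Our states consist of the positions reached by short sequences of leftward jumps. Such sequences are a one-way, non-strict form of the turtle programs of [STV01], called rankers by Weis and Immerman [WI09]. The latter authors used them to show that satisfiability of two-variable logic without successor is in NP over a bounded alphabet. Our states are also close to the minimal representatives of the congruences of Brzozowski and Fich [BF80], which have length less than $\binom{d+k}{k}$ (see [KMT17, Lemmas 14 and 15]). These results already point to a singly exponential automaton, but counting all words of that length gives an exponent of degree $k$ instead of $k-2$.

Our counting uses the factorization with which Karandikar, Kufleitner and Schnoebelen [KKS15] showed that Simon's congruence has index $2^{\Theta(n^{k-1}\log n)}$. Like theirs, our hard words are built by recursion on the alphabet. The index of a congruence, though, measures what *all* formulae of a given depth can distinguish together. A lower bound for translations needs *one* small formula that makes all the distinctions. Constructing it, with almost no loss, is the main step of this paper.

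## 2 Linear Temporal Logic

We first fix the logic, three measures of the size of a formula, and the automata.

**Definition 1 (Syntax).** *The formulae of the (**F**,**G**)-fragment over a finite set $Ap$ of propositions are generated by*

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf F\varphi\qquad(p\in Ap),$$

*and $\mathbf G\varphi$ abbreviates $\neg\mathbf F\neg\varphi$.*

An *alphabet* is a set $\Sigma\subseteq2^{Ap}$ of $k\ge2$ letters. Within $\Sigma$, every letter and every set of letters is defined by a propositional formula whose length is bounded in terms of $k$. We therefore use letters and sets of letters as formulae, and also the constants **tt** and **ff**.

**Definition 2 (Semantics).** *Let $w=w[0]w[1]\cdots\in\Sigma^\omega$ and $w_i=w[i]w[i+1]\cdots$. Then $w\models p$ if $p\in w[0]$, and $w\models\mathbf F\varphi$ if $w_i\models\varphi$ for some $i\ge0$. The Boolean connectives have their usual meaning. We say that $\varphi$ holds at position $i$ if $w_i\models\varphi$.*

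The *length* $|\varphi|$ is the size of the syntax tree of $\varphi$. We write $\mathrm{sub}(\varphi)$ for the number of distinct *temporal subformulae*, that is, subformulae $\mathbf F\psi$. The *depth* $\mathrm{dep}(\varphi)$ is the nesting depth of temporal operators. Thus

$$\mathrm{dep}(\varphi)\le\mathrm{sub}(\varphi)\le|\varphi|.$$

Converting to or from the negation normal form used in [KE12] preserves the depth and increases the other two measures by at most a constant factor.

All automata are deterministic and complete. A *parity automaton* assigns a priority to each state, and accepts if the largest priority seen infinitely often is even. With priorities $1,\dots,2k$ it is a Rabin automaton with $k$ pairs.

The *residual* of $\varphi$ after $u\in\Sigma^*$ is $\{v\in\Sigma^\omega\mid uv\models\varphi\}$. Suppose that an automaton recognizes $\varphi$ and that its acceptance depends only on the states or transitions visited infinitely often. Then two words that lead to the same state have the same residual. Hence the number of residuals is a lower bound on the number of states for parity, Rabin, generalized Rabin, Streett and Muller automata alike.

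Logarithms are to base 2.

## 3 Deterministic Automaton for Formulae of Depth d

Fix $d\ge1$. We build one transition structure that serves all formulae of depth at most $d$. Whether $\mathbf F\psi$ holds at a position depends only on the *last* position where $\psi$ holds. The automaton cannot know that position without seeing the future, but it can store all candidates for it. There are few of them.

Let $u=u[0]\cdots u[m-1]$ be a non-empty finite word. A position $q$ is *visible* from a position $p$ if $q\le p$ and the letter $u[q]$ does not occur at any of the positions $q+1,\dots,p$. In particular, every position is visible from itself.

**Definition 3 (Skeleton).** *The* rank *of a position $q$ of $u$ is the least $r\ge1$ for which there is a sequence $m-1=p_0,p_1,\dots,p_r=q$ with each $p_{i+1}$ visible from $p_i$. It is infinite if there is no such sequence. Let $P_j(u)$ be the set of positions of rank at most $j$. The* skeleton *$\mathrm{sk}(u)$ is the subword of $u$ at the positions $P_d(u)$. A word is $j$-*reduced *if all its positions have rank at most $j$; this includes the empty word.*

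Thus $P_0(u)=\emptyset$, and $P_{j+1}(u)$ consists of the positions visible from some position of $P_j(u)\cup\{m-1\}$. In particular, $P_1(u)$ consists of the last occurrences of the letters of $u$.

*Example 4.* The positions of $cacbabab$ have ranks $3,2,1,4,3,2,1,1$. The skeleton is $cab$ for $d=1$ and $acbab$ for $d=2$.

The skeleton can be maintained letter by letter.

**Lemma 5.** *The word $\mathrm{sk}(u)$ is $d$-reduced, and $\mathrm{sk}(ua)=\mathrm{sk}(\mathrm{sk}(u)a)$ for every $a\in\Sigma$.*

*Proof.* Let $x'$ be obtained from a word $x$ by deleting some positions outside $P_d(x)$, and identify the remaining positions with those of $x$. We claim that $P_j(x')=P_j(x)$ for all $j\le d$.

The two words have the same last position. Assume the claim for some $j<d$, and let $p$ be the last position or an element of $P_j(x)$. If a letter occurs in $x$ at or before $p$, then its last such occurrence belongs to $P_{j+1}(x)$ and is not deleted. So the same positions are visible from $p$ in both words, and the claim follows for $j+1$.

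Taking $x=u$ and $x'=\mathrm{sk}(u)$ proves the first statement. For the second, a position $q<m$ that is visible from $m$ in $ua$ is also visible from $m-1$. By induction on $j$, this gives $P_j(ua)\subseteq P_j(u)\cup\{m\}$. Hence the claim applies to $x=ua$ and $x'=\mathrm{sk}(u)a$. □

Let $\mathrm{lar}(u)$ list the distinct letters of $u$ by their last occurrence, the most recent first. This is the latest appearance record of [GH82]. Since $P_1(u)\subseteq P_d(u)$, we have $\mathrm{lar}(\mathrm{sk}(u))=\mathrm{lar}(u)$, so the record need not be stored separately.

**Definition 6.** *The automaton $\mathcal A_d$ has an initial state $\iota$ and the states $\langle f,s,h\rangle$, where $f\in\Sigma$, the word $s$ is non-empty and $d$-reduced, and $1\le h\le|\mathrm{lar}(s)|$. Its transitions are*

$$\delta(\iota,a)=\langle a,a,1\rangle,\qquad\delta(\langle f,s,h\rangle,a)=\langle f,\mathrm{sk}(sa),h'\rangle,$$

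*where $h'$ is the index of $a$ in $\mathrm{lar}(s)$, counted from $1$. If $a$ does not occur in $s$, then $h'=1$.*

By Lemma 5, a non-empty word $u$ leads to a state of the form $\langle u[0],\mathrm{sk}(u),h\rangle$.

## 4 Parity Acceptance Condition

The formula enters only through the priorities. A state $\langle f,s,h\rangle$ conjectures that its $h$ most recent letters are exactly those that will occur infinitely often. It evaluates the formula under this conjecture.

**Definition 7 (Parity acceptance).** *Let $\mathrm{dep}(\varphi)\le d$. The state $\iota$ has priority $1$. For a state $\langle f,s,h\rangle$, let $a_1,\dots,a_h$ be the first $h$ entries of $\mathrm{lar}(s)$. The priority of this state is $2h$ if*

$$f\,s\,(a_1\cdots a_h)^\omega\models\varphi,$$

*and $2h-1$ otherwise. We denote the resulting parity automaton by $\mathcal A_d(\varphi)$.*

### 4.1 Correctness

**Theorem 8.** *Let $\mathrm{dep}(\varphi)\le d$. Then $\mathcal A_d(\varphi)$ accepts exactly the words of $\Sigma^\omega$ that satisfy $\varphi$.*

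We first show that the letters forgotten by the automaton are irrelevant for every continuation.

**Proposition 9 (Local correctness).** *Let $\mathrm{dep}(\varphi)\le d$, $u\in\Sigma^+$ and $v\in\Sigma^\omega$. Then $uv\models\varphi$ if and only if $u[0]\,\mathrm{sk}(u)\,v\models\varphi$.*

*Proof.* Put $w=uv$ and $m=|u|$. We prove the following by induction on $j\geq1$.

> (∗) If $\mathbf F\psi$ has depth at most $j$, and $q<m$ is the last position of $w$ where $\psi$ holds, then $q\in P_j(u)$.

The formula $\psi$ is a Boolean combination of propositions and of formulae $\mathbf F\chi$ of depth at most $j-1$. For each such $\chi$, consider the last position where it holds, if there is one. Among these positions and $m-1$, let $p$ be the least one with $p\ge q$. Then $p\le m-1$, and the induction hypothesis gives $p\in P_{j-1}(u)\cup\{m-1\}$. (For $j=1$ there is no $\chi$, and $p=m-1$.)

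The value of $\mathbf F\chi$ differs at $i$ and $i+1$ only if $i$ is the last position where $\chi$ holds. So every $\mathbf F\chi$ is constant on $q,\dots,p$. If the letter $u[q]$ occurred at one of $q+1,\dots,p$, then $\psi$ would hold there too, contrary to the choice of $q$. Hence $q$ is visible from $p$, which proves (∗).

Now let $w'$ be obtained from $w$ by keeping position $0$, the positions in $P_d(u)$, and all positions from $m$ on. We show by structural induction that every formula of depth at most $d$ has the same value in $w$ and $w'$ at each kept position $i$. Only the case $\mathbf F\psi$ needs an argument. A witness for $\psi$ in $w'$ is a witness in $w$. Conversely, suppose that $\psi$ holds in $w$ at some position $q\ge i$. If we can choose $q\ge m$, then $q$ is kept. Otherwise, the last position where $\psi$ holds lies between $i$ and $m-1$, and it is kept by (∗).

Finally, $u[0]\,\mathrm{sk}(u)\,v$ is either $w'$ or $w'$ with its first letter doubled. By another immediate structural induction, doubling the first letter does not change the value of any formula. □

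The second ingredient is a well-known property of the fragment (cf. [SC85]).

**Lemma 10.** *Let $u\in\Sigma^+$ and $A\subseteq\Sigma$. Let $v,v'\in A^\omega$ both contain every letter of $A$ infinitely often. Then $uv$ and $uv'$ satisfy the same formulae.*

*Proof.* We prove two statements by induction on $\psi$:

1. On the positions of $v$ and $v'$, the value of $\psi$ is a function of the current letter, and this function is the same for both words.
2. At each position of $u$, the value of $\psi$ is the same in $uv$ and $uv'$.

The propositional cases are clear. If statement 1 holds for $\psi$, then $\psi$ holds either infinitely often in both tails or nowhere in either. In the first case $\mathbf F\psi$ holds everywhere in both words. In the second case it fails throughout both tails, and its values on $u$ agree by statement 2 for $\psi$. □

*Proof (of Theorem 8).* Let $A$ be the set of letters occurring infinitely often in $w$, and let $r=|A|$. For every sufficiently long prefix $u$ of $w$, the rest of $w$ lies in $A^\omega$, and the first $r$ entries $a_1,\dots,a_r$ of $\mathrm{lar}(u)$ are the letters of $A$. So eventually all states of the run have $h\le r$. Moreover, $h=r$ infinitely often, because the letter at index $r$ stays there until it is read again.

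Consider a sufficiently long prefix $u$ that leads to a state with $h=r$. The priority of this state is $2r$ if $u[0]\,\mathrm{sk}(u)(a_1\cdots a_r)^\omega\models\varphi$, and $2r-1$ otherwise. By Proposition 9, this condition is equivalent to $u(a_1\cdots a_r)^\omega\models\varphi$. By Lemma 10, it is equivalent to $w\models\varphi$. States with $h<r$ have priority at most $2r-2$. Hence the largest priority seen infinitely often is even exactly when $w\models\varphi$. □

## 5 Complexity

For each formula over a $k$-letter alphabet, consider the number of states of a smallest equivalent parity automaton. Let $s_{\mathrm{len}}(k,n)$, $s_{\mathrm{sub}}(k,n)$ and $s_{\mathrm{dep}}(k,n)$ be the maximum of this number over the formulae with $|\varphi|\le n$, with $\mathrm{sub}(\varphi)\le n$, and with $\mathrm{dep}(\varphi)\le n$, respectively. Clearly $s_{\mathrm{len}}\le s_{\mathrm{sub}}\le s_{\mathrm{dep}}$.

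**Theorem 11.** *For $k\ge2$ and $d\ge1$, the automaton $\mathcal A_d(\varphi)$ has at most $S(k,d)$ states and $2k$ priorities. Moreover, the following hold as $n\to\infty$.*

1. *If $k\ge3$ is fixed, or more generally if $3\le k\le n^{o(1)}$, then both $s_{\mathrm{sub}}(k,n)$ and $s_{\mathrm{dep}}(k,n)$ are*
$$n^{(1+o(1))\binom n{k-2}}.$$
2. *If $k\ge3$ is fixed, then $s_{\mathrm{len}}(k,n)=2^{\Theta(n^{k-2}\log n)}$.*
3. *Uniformly for $3\le k\le n$, both $s_{\mathrm{sub}}(k,n)$ and $s_{\mathrm{dep}}(k,n)$ are $2^{2^{\Theta(k\log(2n/k))}}$.*

*All the lower bounds hold already for the number of residuals.*

For $k=2$, the upper bound is linear: $S(2,d)=8(d+2)$. We now count the states, then construct hard words and hard formulae, and finally choose the parameters.

### 5.1 Upper Bound

**Proposition 12.** *The automaton $\mathcal A_d$ has at most $S(k,d)$ states.*

*Proof.* Let $N(r,j)$ be the number of $j$-reduced words over $r$ letters. Then $N(r,0)=1$.

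A position followed by the same letter is visible only from itself, so its rank is infinite. Hence a reduced word over two letters alternates between them. In such a word only $p$ and $p-1$ can be visible from $p$, so a $j$-reduced word has length at most $j+1$. This gives $N(2,j)\le2j+3$.

Let $r\ge3$ and $j\ge1$. At most $rN(r-1,j)$ of the $j$-reduced words miss a letter. Write any other one as $u=u'cu''$, where $c$ is a letter and $cu''$ is the shortest suffix containing all $r$ letters. Then $u''$ avoids $c$. It is $j$-reduced, because the sequences of Definition 3 never move to the right.

We claim that $u'$ is $(j-1)$-reduced. Take a sequence $p_0,p_1,\dots$ that reaches a position of $u'$ in at most $j$ steps. The position $p_1$ is the last occurrence of a letter, so it lies in $cu''$. Thus the first $p_i$ in $u'$ has $i\ge2$. It is visible from $p_{i-1}$, and hence from the last position of $u'$. Starting there saves at least one step, which proves the claim. Consequently,

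$$N(r,j)\le r\,N(r-1,j)\,\bigl(1+N(r,j-1)\bigr).$$

Put $M(r,j)=k(1+N(r,j))$ for $2\le r\le k$ and $0\le j\le d$. The last inequality implies

$$M(r,j)\le M(r-1,j)\,M(r,j-1)\qquad(r\ge3,\ j\ge1).$$

The boundary values $M(2,j)$ and $M(r,0)$ are at most $2k(d+2)$. By Pascal's rule,

$$M(r,j)\le\bigl(2k(d+2)\bigr)^{\binom{j+r-2}{r-2}}.$$

The number of states is at most $1+k^2N(k,d)\le kM(k,d)\le S(k,d)$. □

### 5.2 Hard Words

Let $k\ge3$. Write $\Sigma=\Gamma\cup\{\#\}$ with $|\Gamma|=k-1$, and fix a linear order on $\Gamma$. We look for many words that can be told apart by few short tests.

A *path* is a finite sequence $\pi=B_1\cdots B_\ell$ of subsets of $\Sigma$. To follow it on a non-empty finite word $x$, start at the last position $p_0$, and let $p_i$ be the greatest position $p_i\le p_{i-1}$ whose letter is in $B_i$. If all these positions exist, then $\pi$ is *defined* on $x$, with value $\pi(x)=x[p_\ell]$. A step $B_i=\Sigma$ does not move. If $\pi$ is defined on $x$, then $\pi(yx)=\pi(x)$ for all $y$. A path is *alternating* if it is a prefix of $BB'BB'\cdots$ for some sets $B,B'$.

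A *query* is a pair $(\pi,a)$ of a path and a letter. It *separates* $x$ and $x'$ if $\pi$ is defined on both words and exactly one of $\pi(x)$ and $\pi(x')$ equals $a$.

**Lemma 13.** *Let $j\ge1$, $L\ge2$ and $\lambda=\binom{j+k-3}{k-2}$. There are a set $W$ of $L^\lambda$ finite words and a set $R$ of at most $\lambda L$ queries such that:*

1. *for all distinct $u,u'\in W$, some query in $R$ separates $u\#$ and $u'\#$;*
2. *every path in $R$ has length at most $j+2L-3$ and is a concatenation of at most $k$ alternating paths.*

*Proof.* We define sets of words $W(A,i,e)$ for non-empty $A\subseteq\Gamma$, $i\ge0$ and $e\in\Sigma$. The parameter $e$ is the letter that will follow the word. When $|A|\ge2$, let $c=\min(A\setminus\{e\})$. Put

$$\begin{aligned}
W(A,0,e)&=\{\varepsilon\},\\
W(\{b\},i,e)&=\{(b\#)^y\mid0\le y<L\}&&(i\ge1),\\
W(A,i,e)&=W(A,i-1,c)\;c\#\;W(A\setminus\{c\},i,e)&&(i\ge1,\ |A|\ge2).
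\end{aligned}$$

For $|A|\ge2$, define sets of queries by $R(A,0,e)=\emptyset$ and

$$R(A,i,e)=\bigl\{(\{c\}\pi,a)\mid(\pi,a)\in R(A,i-1,c)\bigr\}\cup R'\qquad(i\ge1),$$

where

$$R'=\begin{cases}R(A\setminus\{c\},i,e)&\text{if }|A|\ge3,\\[2pt]\bigl\{\bigl((\{\#\}\Gamma)^y,c\bigr)\mid1\le y<L\bigr\}&\text{if }|A|=2.\end{cases}$$

We take $W=W(\Gamma,j,\#)$ and $R=R(\Gamma,j,\#)$.

*Cardinalities.* The words of $W(A,i,e)$ use only letters of $A\cup\{\#\}$. So the displayed $c$ in the third equation is the last $c$ of the word, and the factorization is unique. For $|A|\ge2$ and $\mu=\binom{i+|A|-2}{|A|-1}$, Pascal's rule now gives $|W(A,i,e)|=L^\mu$ and $|R(A,i,e)|\le\mu(L-1)$.

*Property 1.* We show by induction on $|A|+i$ that, for $|A|\ge2$ and distinct $u,u'\in W(A,i,e)$, some query of $R(A,i,e)$ separates $ue$ and $u'e$. Necessarily $i\ge1$. Factorize $u=u_1c\#u_2$ and $u'=u_1'c\#u_2'$.

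- Suppose $u_1\ne u_1'$. The letter $c$ occurs in neither $u_2e$ nor $u_2'e$, so the step $\{c\}$ leads to the displayed $c$ in both words. Continue with a query of $R(A,i-1,c)$ that separates $u_1c$ and $u_1'c$.
- Suppose $u_2\ne u_2'$ and $|A|\ge3$. A query of $R'$ separates the suffixes $u_2e$ and $u_2'e$, and hence the whole words.
- Suppose $u_2\ne u_2'$ and $A=\{b,c\}$. We may assume $u_2=(b\#)^y$ and $u_2'=(b\#)^{y'}$ with $y<y'<L$. Whether or not $e=\#$, the path $(\{\#\}\Gamma)^{y+1}$ leads to the $(y+1)$st letter of $\Gamma$ from the right in $u$, respectively $u'$. This letter is $c$ in $u$ and $b$ in $u'$.

*Property 2.* Every path of $R$ has the form $\{c_1\}\cdots\{c_g\}(\{\#\}\Gamma)^y$ with $g\le j-1$ and $y\le L-1$. This gives the length bound. While the argument $A$ of the recursion stays the same, each new letter $c$ is one of the two least letters of $A$ and differs from the previous one. So these steps alternate. The argument $A$ takes $k-2$ values, and the final part $(\{\#\}\Gamma)^y$ is alternating too. □

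*Example 14.* Let $\Gamma=\{0,1\}$ and $j=3$. With the letters $\#$ omitted, the words of $W$ are $0\,1^{y_3}\;1\,0^{y_2}\;0\,1^{y_1}$. The path $\{0\}\{1\}$ skips the last two blocks, whatever their lengths. The steps $(\{\#\}\Gamma)^y$ then measure $y_3$. Skipping a block costs a single step, and this is what gives the optimal leading constant.

### 5.3 Hard Formulae

A small formula cannot contain a separate chain of operators for every query. We use one chain and let the *future* of the word select which query the chain applies to the *past*.

**Proposition 15.** *Let $k\ge3$, $j\ge1$, $L\ge2$ and $\lambda=\binom{j+k-3}{k-2}$.*

1. *Some formula $\varphi$ with $\mathrm{sub}(\varphi)\le j+2L+4\lceil\log(\lambda L)\rceil$ has at least $L^\lambda$ residuals.*
2. *For fixed $k$, some formula of length $\mathcal O(j+L)$ has at least $L^\lambda$ residuals.*

*Proof.* Take $W$ and $R$ from Lemma 13, and put $\ell=j+2L-3$.

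*Marking positions.* Say that $\psi$ *marks* a position $p$ of $w$ if it holds exactly at the positions $0,\dots,p$. Suppose that $\psi$ marks $p$. Suppose also that, at the positions up to $p$, a formula $\beta$ holds exactly where the letter is in $B$. Then:

- (J) $\mathbf F(\psi\wedge\beta)$ marks the greatest position up to $p$ with a letter in $B$, provided there is one.
- (T) The formula $\mathrm{At}(\psi,\beta):=\mathbf F\bigl(\psi\wedge\neg\mathbf F(\psi\wedge\neg\beta)\bigr)$ holds at a position $q\le p$ if and only if $w[p]\in B$.

Statement (J) is immediate. For (T), the argument of the outer **F** holds at $q'$ exactly when $q'\le p$ and all letters at $q',\dots,p$ are in $B$.

*Reading bits from the future.* Name two letters of $\Gamma$ as $0$ and $1$. For $H\ge1$ and $z\in\{0,1\}^H$, let

$$v_z=\#z_H\,\#z_{H-1}\cdots\#z_1\,\#^\omega.$$

Put $\gamma_0=\mathbf{tt}$ and, for $1\le i\le H$,

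$$\zeta_i=\mathbf F(\gamma_{i-1}\wedge\neg\#),\qquad\gamma_i=\mathbf F(\zeta_i\wedge\#),\qquad\theta_i=\mathrm{At}(\zeta_i,1).$$

In any word $uv_z$, the formula $\zeta_i$ marks the position of $z_i$, and $\gamma_i$ marks the position just before it. In particular, $\gamma_H$ marks $|u|$, the last position of $u\#$. By (T), at every position up to $|u|$ the formula $\theta_i$ holds if and only if $z_i=1$. Together these formulae have at most $4H$ temporal subformulae. For fixed $k$, the lengths of $\gamma_i$ and $\theta_i$ are $\mathcal O(i)$.

In both parts we construct a formula $\varphi$ with the following property.

> (†) For each $(\pi,a)\in R$ there is a $z$ such that, for every $u$ with $\pi$ defined on $u\#$, we have $uv_z\models\varphi$ if and only if $\pi(u\#)=a$.

By Lemma 13(1), the $L^\lambda$ words of $W$ then have pairwise distinct residuals.

*Part 1.* Let $H=\lceil\log(\lambda L)\rceil$. Pad all paths to length $\ell$ with steps $\Sigma$. Enumerate $R$, with repetitions if necessary, as $(B^z_1\cdots B^z_\ell,a^z)$ for $z\in\{0,1\}^H$. Let $[z]$ be the conjunction of the $\theta_i$ with $z_i=1$ and the $\neg\theta_i$ with $z_i=0$. Define

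$$\psi_0=\gamma_H,\qquad\psi_i=\mathbf F\Bigl(\psi_{i-1}\wedge\bigvee_z([z]\wedge B_i^z)\Bigr),\qquad\varphi=\mathrm{At}\Bigl(\psi_\ell,\bigvee_z([z]\wedge a^z)\Bigr).$$

In $uv_z$, at the positions up to $|u|$, the disjunction in $\psi_i$ is equivalent to $B_i^z$. If the path of $z$ is defined on $u\#$, then (J) shows inductively that $\psi_i$ marks the position reached after $i$ steps. Now (T) gives (†). Finally, $\mathrm{sub}(\varphi)\le4H+\ell+2\le j+2L+4H$.

*Part 2.* The disjunctions above are too long. We instead control each step by a single bit, and use the cheapest bits most often.

Let $g=\lfloor\log\ell\rfloor$. For sets $B,B'\subseteq\Sigma$, consider the list of *blocks*

$$(BB')^{2^g},\ (BB')^{2^{g-1}},\ \dots,\ (BB')^1,\ B.$$

By binary expansion, every prefix of $BB'BB'\cdots$ of length at most $\ell$ is the concatenation of a sublist. Join these lists for all $4^k$ pairs $(B,B')$, and repeat the result $k$ times. By Lemma 13(2), every path of $R$ is the concatenation of a sublist of this *master list*. The master list has $\kappa=k4^k$ blocks of each of the lengths $2^{g+1},2^g,\dots,1$.

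Number its blocks from $1$ to $\kappa(g+2)$ by non-increasing length, without changing their order in the list. Let $B_1\cdots B_\Lambda$ be the concatenation of the master list, and let $\nu(i)$ be the number of the block containing step $i$. Give the letters $a\in\Sigma$ the next $k$ numbers $\nu(a)$, and put $H=\kappa(g+2)+k$. Define

$$\psi_0=\gamma_H,\qquad\psi_i=\mathbf F\bigl(\psi_{i-1}\wedge(B_i\vee\neg\theta_{\nu(i)})\bigr),\qquad\varphi=\mathrm{At}\Bigl(\psi_\Lambda,\bigvee_{a\in\Sigma}(a\wedge\theta_{\nu(a)})\Bigr).$$

Given $(\pi,a)\in R$, let $z$ have the value $1$ exactly at $\nu(a)$ and at the numbers of a sublist that forms $\pi$. In $uv_z$, the steps of the selected blocks act as their sets $B_i$, and all other steps act as $\Sigma$. So (J) and (T) again give (†).

It remains to bound the length. Each $\psi_i$ contains one copy of $\psi_{i-1}$, and $\varphi$ contains two copies of $\psi_\Lambda$. The blocks of length $2^{g+1-y}$ have numbers at most $\kappa(y+1)$, so each of their steps adds $\mathcal O(y+1)$ symbols. Hence

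$$|\varphi|=\mathcal O\Bigl(H+\sum_{y=0}^{g+1}2^{g+1-y}(y+1)\Bigr)=\mathcal O(\ell).\qquad\square$$

### 5.4 Matching the Bounds

*Proof (of Theorem 11).* The first statement follows from Definition 7 and Proposition 12. Together with Theorem 8, it gives $s_{\mathrm{dep}}(k,n)\le S(k,n)$.

*Part 1.* Let $3\le k\le n^{o(1)}$. If $|n'-n|=o(n/k)$, then

$$\binom{n'}{k-2}\Big/\binom n{k-2}=\prod_{i=0}^{k-3}\Bigl(1+\frac{n'-n}{n-i}\Bigr)=1+o(1).$$

This applies to $n'=n+k-2$. Since also $\log(2k(n+2))=(1+o(1))\log n$, the upper bound follows.

For the lower bound, apply Proposition 15(1) with

$$L=\Bigl\lfloor\frac n{k\log n}\Bigr\rfloor,\qquad j=n-2L-4\lceil k\log n\rceil.$$

For large $n$ we have $L\ge2$, $j\ge1$ and $j+k-3\le n$. Thus $\lambda L\le n^{k-1}$ and $\mathrm{sub}(\varphi)\le n$. The estimate above applies to $n'=j+k-3$, so $\lambda=(1-o(1))\binom n{k-2}$. As $L=n^{1-o(1)}$, the number $L^\lambda$ is as claimed.

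*Part 2.* The upper bound follows from $s_{\mathrm{len}}\le s_{\mathrm{dep}}$. For the lower bound, apply Proposition 15(2) with $j=L=\lfloor\varepsilon n\rfloor$. Here $\varepsilon>0$ depends only on $k$ and is small enough that the length is at most $n$. Then $\lambda\log L=\Omega(n^{k-2}\log n)$.

*Part 3.* For $3\le k\le n$ we have $\binom{n+k-2}{k-2}\le\binom{2n}k\le(2en/k)^k$ and $k\log(2n/k)\ge\log n$. Hence $\log\log S(k,n)=\mathcal O(k\log(2n/k))$.

For the lower bound, let $n\ge100$ and $r=\min(k-2,\lfloor n/100\rfloor)$. Apply Proposition 15(1) to a subalphabet of $r+2$ letters, with $L=2$ and $j=\lfloor n/2\rfloor$. Residuals that differ over the subalphabet also differ over $\Sigma$. We have

$$(j/r)^r\le\lambda=\binom{j+r-1}r\le(100e)^{n/100}\le2^{0.09n}.$$

The upper estimate gives $\mathrm{sub}(\varphi)\le0.86n+12\le n$. Further, $r\ge k/200$. Since $j/r\ge6$ and $j/r\ge n/(3k)$, we also have $(j/r)^2\ge2n/k$. So the lower estimate gives $\log\lambda\ge\frac k{400}\log(2n/k)$, and $\varphi$ has at least $2^\lambda$ residuals. □

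The construction is also efficient. Suffixes of reduced words are reduced, so every reduced word has length less than $S(k,d)$. Each priority is found by evaluating $\varphi$ on one ultimately periodic word. For fixed $Ap$, the reachable part of $\mathcal A_d(\varphi)$ can therefore be built in time polynomial in $|\varphi|$ and $S(k,d)$.

Parity games with a bounded number of priorities can be solved in polynomial time [Zie98]. So can the maximal probability problem for Markov decision processes with Rabin objectives [BK08]. Taking the product with the model gives the following.

**Corollary 16.** *Fix a non-empty set $Ap$ and let $k=2^{|Ap|}$. For (**F**,**G**)-objectives of length $n$, games on finite graphs can be solved, and maximal probabilities in finite Markov decision processes computed, in time polynomial in the size of the model and in $2^{n^{k-2}\log n}$. In particular, these games are in EXPTIME.*

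## 6 Discussion on Extensions

We now add the usual operators **X** (next) and **U** (until). The depth of a formula counts all temporal operators. Its *(**X**,**U**)-depth* is the largest number of operators **X** and **U** on a branch of its syntax tree, with **F** and **G** not counted. Without a bound on this parameter, doubly exponential automata are needed even over a fixed alphabet [KV05]. With a bound, one exponential suffices.

**Theorem 17.** *Fix an alphabet $\Sigma$ and a number $x\ge0$. There is a constant $c$ such that every LTL formula of depth at most $d$, where $d\geq2$, and of (**X**,**U**)-depth at most $x$ has a deterministic parity automaton with at most $2^{d^c}$ states and at most $c$ priorities.*

We use the strict operators $\mathbf F_s\psi\equiv\mathbf{XF}\psi$ and $\alpha\mathbf U_s\beta\equiv\mathbf X(\alpha\mathbf U\beta)$ as primitives. The equivalences

$$\mathbf F\psi\equiv\psi\vee\mathbf F_s\psi,\qquad\mathbf X\psi\equiv\mathbf{ff}\,\mathbf U_s\psi,\qquad\alpha\mathbf U\beta\equiv\beta\vee(\alpha\wedge\alpha\mathbf U_s\beta)$$

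turn the given formula into one of depth at most $d$ in which $\mathbf U_s$ is nested at most $x$ deep.

Let $\mathcal L_x$ consist of the formulae built from propositions by Boolean connectives and $\mathbf U_s$, with $\mathbf U_s$ nested at most $x$ deep. Let $\mathcal F(x,D)$ consist of the formulae built from members of $\mathcal L_x$ by Boolean connectives and $\mathbf F_s$, with $\mathbf F_s$ nested at most $D$ deep.

The first step moves $\mathbf F_s$ out of the scope of $\mathbf U_s$. Rewritings of this kind are known from the study of the until hierarchy [TW01]. We need one that keeps the depth linear.

**Lemma 18.** *If $\alpha,\beta\in\mathcal F(x,D)$, then $\alpha\mathbf U_s\beta$ is equivalent to a member of $\mathcal F(x+1,D+2)$.*

*Proof.* Let $\chi_1,\dots,\chi_m$ be the outermost $\mathbf F_s$-subformulae of $\alpha$ and $\beta$. Let $\tau$ range over the conjunctions that assign a truth value to each of them. Substituting these values into $\alpha$ and $\beta$ gives $\alpha_\tau,\beta_\tau\in\mathcal L_x$.

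In any word, each $\chi_y$ holds on an initial segment of the positions. So $\tau$ holds on an interval $I_\tau$. Let $\tau^+$ be obtained from $\tau$ by replacing each literal $\chi_y$ or $\neg\chi_y$ with $\mathbf F_s\chi_y$ or $\neg\mathbf F_s\chi_y$, respectively. Then $\tau^+$ holds at $q$ exactly when $q+1\in I_\tau$. Put

$$\sigma=\neg\alpha\vee\beta,\qquad\eta_\tau=\alpha_\tau\mathbf U_s\beta_\tau,\qquad\mathrm{first}_\tau=\mathbf F_s(\sigma\wedge\tau)\wedge\neg\mathbf F_s(\sigma\wedge\neg\tau\wedge\mathbf F_s\tau).$$

We claim that

$$\alpha\mathbf U_s\beta\ \equiv\ \bigvee_\tau\Bigl(\mathrm{first}_\tau\wedge\bigl((\tau^+\wedge\eta_\tau)\vee\mathbf F_s(\neg\tau\wedge\tau^+\wedge\eta_\tau)\bigr)\Bigr).$$

The right-hand side belongs to $\mathcal F(x+1,D+2)$.

The left-hand side holds at $i$ exactly when there is a first position $j>i$ satisfying $\sigma$, and $\beta$ holds at $j$. If $I_\tau$ is non-empty, then $\neg\tau\wedge\mathbf F_s\tau$ describes the positions before $I_\tau$. So $\mathrm{first}_\tau$ holds at $i$ exactly when $j$ exists and lies in $I_\tau$.

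If $j$ does not exist, both sides are false. Otherwise, take the unique $\tau$ with $j\in I_\tau$, and let $p\ge i$ be least with $p+1\in I_\tau$. The positions $p+1,\dots,j$ lie in $I_\tau$, where $\alpha,\beta$ agree with $\alpha_\tau,\beta_\tau$. Hence $\eta_\tau$ holds at $p$ if and only if $\beta$ holds at $j$.

If $\tau^+$ holds at $i$, then $p=i$, and no later position satisfies $\neg\tau\wedge\tau^+$. If not, then $p>i$, and $p$ is the only position satisfying $\neg\tau\wedge\tau^+$. In both cases the inner disjunction has the value of $\eta_\tau$ at $p$. □

*Proof (of Theorem 17).* By Lemma 18 and structural induction, the given formula $\varphi$ is equivalent to some $\varphi'\in\mathcal F(x,2d)$.

Let the *type* $\mathrm{tp}(w)$ of $w\in\Sigma^\omega$ be the set of formulae of $\mathcal L_x$ that $w$ satisfies. Up to equivalence, $\mathcal L_x$ is finite. So the set $\Theta$ of types has a size $K$ that depends only on $\Sigma$ and $x$, and each type is definable in LTL. Moreover, $aw\models\alpha\mathbf U_s\beta$ if and only if $w\models\beta\vee(\alpha\wedge\alpha\mathbf U_s\beta)$. Hence $\mathrm{tp}(aw)$ is determined by $a$ and $t=\mathrm{tp}(w)$. We denote it by $a\cdot t$.

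Consider the word $\widehat w=\mathrm{tp}(w_0)\,\#\,\mathrm{tp}(w_1)\,\#\cdots$, where $\#$ is a fresh letter. In $\varphi'$, replace the constituent formulae of $\mathcal L_x$ by the corresponding sets of types. Also replace each $\mathbf F_s\psi$, recursively, by $\mathbf F(\#\wedge\mathbf F(\neg\#\wedge\psi))$. The result is an (**F**,**G**)-formula of depth at most $4d$ over $K+1$ letters, and $\widehat w$ satisfies it exactly when $w\models\varphi$.

By Theorems 8 and 11, this formula has a parity automaton $\mathcal D$ with at most $S(K+1,4d)$ states and with priorities in $\{1,\dots,2K+2\}$. Let $\Delta(q,t)$ be the state reached from $q$ by reading $t\#$. Let $\mathrm{pr}(q,t)$ be the larger priority of the two states entered on the way.

The types depend on the future, so we run one copy of $\mathcal D$ for each possible type of the unread suffix. Consider a deterministic transducer with states $(q_t)_{t\in\Theta}$, in which all components start in the initial state of $\mathcal D$. On reading $a$, it moves to $(q'_t)_{t\in\Theta}$ and outputs $(a,g)$, where

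$$q'_t=\Delta(q_{a\cdot t},\,a\cdot t),\qquad g(t)=\mathrm{pr}(q_{a\cdot t},\,a\cdot t).$$

By induction on $i$, after $i$ letters of $w$ the component with index $\mathrm{tp}(w_i)$ is the state of $\mathcal D$ after $2i$ letters of $\widehat w$. Therefore $w\models\varphi$ if and only if the output $(a_0,g_0)(a_1,g_1)\cdots$ has the property that

$$\limsup_{i\to\infty}\ g_i\bigl(\mathrm{tp}(a_{i+1}a_{i+2}\cdots)\bigr)\ \text{ is even}.$$

This property of words over $\Sigma\times\{1,\dots,2K+2\}^\Theta$ is definable in LTL and depends only on $\Sigma$ and $x$. So it is recognized by a fixed deterministic parity automaton $\mathcal E$. Feeding the output of the transducer to $\mathcal E$ gives a parity automaton for $\varphi$. It has the priorities of $\mathcal E$, and its number of states is at most $|\mathcal E|\cdot S(K+1,4d)^K=2^{\mathcal O(d^{K-1}\log d)}$. □

Theorem 17 bounds the size of the automaton only. We do not bound the running time of the rewriting, and we do not claim that the exponent is optimal.

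## 7 Conclusions

The doubly exponential cost of the (**F**,**G**)-fragment is due to large alphabets. Over $k$ letters, a single transition structure serves all formulae of a given depth and carries a parity condition for each of them. For fixed $k\ge3$ its size is singly exponential, and the exponent is asymptotically optimal in terms of depth and of the number of temporal subformulae. Richer conditions, such as generalized Rabin or Muller acceptance, do not lower the leading term.

Two questions remain open. For formula length, we have determined the exponent only up to a factor depending on $k$. For bounded nesting of **X** and **U**, we have not determined its degree.
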